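\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,geometry,hyperref}

\theoremstyle{plain}
\newtheorem*{MT}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\tr}{tr}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\ed}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\nnn}{\mathbf n}
\newcommand{\cA}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathcal R}
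\newcommand{\UU}{\mathcal U}
\newcommand{\XX}{\mathcal X}
\newcommand{\fg}{\mathfrak g}

\begin{document}

\title[Approximate controllability by rotation of the container]{Approximate controllability for Navier--Stokes equations by rotation of a generic $\mathrm{3D}$ container under Lions or Navier boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A viscous incompressible fluid fills a smooth rigid $\mathrm{3D}$ container and slips on its wall, under Lions or Navier boundary conditions. The only controls are the angular velocities of the container about two of its own axes. For an open and dense set of shapes, independent of the viscosity, the velocity of the fluid is proven to be approximately controllable in $H^1$, in any time, in the class of Leray--Hopf solutions. The property fails for centrally symmetric containers.
\end{abstract}

\maketitle

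\section{Introduction}
By a \emph{container} we mean a bounded connected open set $\Omega\subset\R^3$ with $C^\infty$ boundary $\Gamma$ and outward unit normal $\nnn$. It is filled with a fluid of viscosity $\nu>0$ and turned as a rigid body. In a frame $(e_1,e_2,e_3)$ attached to the container, the relative velocity $u$ solves
\begin{equation}\label{sys}
\begin{gathered}
\p_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p+2\omega\times u+\dot\omega\times x=0,\qquad \diver u=0,\\
u\cdot\nnn|_\Gamma=0,\qquad u(0)=u_0.
\end{gathered}
\end{equation}
Gravity and the centrifugal force are included in $\nabla p$. The control is the angular velocity
\[
\omega(t)=\omega_1(t)e_1+\omega_2(t)e_2,
\]
which we regard as a function with values in $\R^2$. On $\Gamma$ we impose one of the conditions
\[
\curl u\times\nnn=0\quad\text{(Lions)},\qquad\qquad
(2\nu\,\mathbb D(u)\nnn+\kappa u)\times\nnn=0\quad\text{(Navier)},
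\]
where $\mathbb D(u)$ is the symmetric gradient and $\kappa\ge0$ is a constant. We ask whether the fluid can be brought close to any prescribed state just by turning the container.

\subsection{The evolutionary system}
Let $H$ be the space of divergence free fields in $L^2(\Omega,\R^3)$ tangent to $\Gamma$, let $\Pi$ be the orthogonal projection onto $H$, and let $V\coloneqq H\cap H^1(\Omega,\R^3)$. Put $B(u,v)\coloneqq\Pi((u\cdot\nabla)v)$ and
\[
\langle Au,v\rangle\coloneqq\nu\int_\Omega\curl u\cdot\curl v+\int_\Gamma Ku\cdot v,\qquad u,v\in V.
\]
For Lions conditions $K=0$. For Navier conditions $K$ is the smooth symmetric endomorphism of $T\Gamma$ for which $\langle Au,u\rangle=2\nu\int_\Omega|\mathbb D(u)|^2+\kappa\int_\Gamma|u|^2$. In both cases $\langle Au,u\rangle\ge c|u|_V^2-C|u|_H^2$ with $c>0$.

The actuators are determined by the shape of the container. They are
\[
a_i\coloneqq\Pi(e_i\times x),\qquad \CC\coloneqq\{a_1,a_2\},\qquad a_\omega\coloneqq\omega_1a_1+\omega_2a_2.
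\]
The field $e_i\times x-a_i$ is the gradient of a harmonic function, the classical Stokes--Zhukovsky potential \cite{MR}. Thus $a_i$ is smooth in $\overline\Omega$ and $\curl a_i=2e_i$. System \eqref{sys} reads
\begin{equation}\label{sysu}
\dot u+Au+B(u,u)+2\Pi(\omega\times u)+a_{\dot\omega}=0,\qquad u(0)=u_0.
\end{equation}
An integration by parts gives $\langle Aa_i,v\rangle=\int_\Gamma s_i\cdot v$, with $s_i\coloneqq2\nu e_i\times\nnn+Ka_i$. We identify $s_i$ with this functional and put $s_\omega\coloneqq\omega_1s_1+\omega_2s_2$. Then $v\coloneqq u+a_\omega$ solves
\begin{equation}\label{sysv}
\dot v+Av+B(v,v)-\Pi(\curl v\times a_\omega)=s_\omega.
\end{equation}

A \emph{Leray--Hopf solution} is a weak solution $u\in C_{\rm w}([0,T],H)\cap L^2((0,T),V)$ of \eqref{sysu} satisfying the energy inequality from $s=0$ and from almost every $s>0$. We call these times \emph{admissible}. A solution is \emph{strong} on an interval if it is continuous in $V$ and square integrable in $H^2$ there. We use the following standard facts.

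Leray--Hopf solutions exist. For $u_0\in V$ a strong solution exists for some time. Since $a_i\in V$, this time and the bound of the solution in $V$ depend only on bounds for $|u_0|_V$, $|\omega|_{L^\infty}$, and $|\dot\omega|_{L^1}$. Strong solutions are stable under perturbations of $u_0$ in $V$, and unique among Leray--Hopf solutions. Finally, suppose that $s$ is admissible for $u$ and that $U\in C([s,t],V)\cap H^1((s,t),H)$ solves \eqref{sysu} with right-hand side $\RR$. Then $r\coloneqq u-U$ satisfies
\begin{equation}\label{rel}
\tfrac12|r(t)|_H^2+\int_s^t\langle Ar,r\rangle\le\tfrac12|r(s)|_H^2-\int_s^t\Bigl(((r\cdot\nabla)U,r)_{L^2}+\langle\RR,r\rangle\Bigr).
\end{equation}

\subsection{Saturating sets and approximate controllability}
In the method of Agrachev and Sarychev \cite{AS}, extended to $\mathrm{3D}$ by Shirikyan \cite{Shi}, new control directions come from terms which are quadratic in the actuators. Phan and Rodrigues \cite{PR} showed that it is enough to iterate the linear maps $b\mapsto B(a,b)+B(b,a)$, with $a$ in a fixed finite set. They verified the density of the resulting spaces in rectangles by computing with explicit eigenfunctions.

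Equation \eqref{sysv} has no term quadratic in $\omega$, and in a general container nothing is explicit. We keep the form of the recursion in \cite{PR}, but use the bracket $[a,b]\coloneqq(a\cdot\nabla)b-(b\cdot\nabla)a$:
\[
\GG^0\coloneqq\linspan\CC,\qquad\GG^{j+1}\coloneqq\GG^j+\linspan\{[a,b]\mid a\in\CC,\ b\in\GG^j\}.
\]
The union $\GG^\infty$ of these spaces is the Lie algebra generated by $\CC$. In place of density we require only rank conditions. For a smooth field $b$ tangent to $\Gamma$, put
\[
\ev_yb\coloneqq b(y)\in\R^3\quad\text{if }y\in\Omega,\qquad
\ev_yb\coloneqq(b(y),\diver_\Gamma b(y))\in T_y\Gamma\times\R\quad\text{if }y\in\Gamma.
\]

\begin{definition}\label{D:sat}
The set $\CC$ is \emph{pointwise saturating} if there is $x_0\in\Omega$ such that:
\begin{enumerate}
\item[(R1)] every $2$-jet at $x_0$ of a divergence free field is the $2$-jet of an element of $\GG^\infty$;
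\item[(R2)] for each $y\in\overline\Omega\setminus\{x_0\}$, the map $b\mapsto(b(x_0),\ev_yb)$ has rank $6$ on $\GG^\infty$.
\end{enumerate}
\end{definition}

This is a property of $\Omega$ alone. We give the set of containers its usual $C^\infty$ topology: the containers near $\Omega$ are bounded by the surfaces $\{x+\theta(x)\nnn(x)\mid x\in\Gamma\}$, with $\theta$ small in $C^\infty(\Gamma)$.

\begin{MT}
The containers for which $\CC$ is pointwise saturating form an open and dense set. For each of them, for every $\nu>0$, and under either Lions or Navier boundary conditions, the following holds. Given $(u_0,\hat u)\in V\times V$, $\e>0$, and $T>0$, there is $\omega\in C_c^\infty((0,T),\R^2)$ such that every Leray--Hopf solution of \eqref{sysu} satisfies
\[
|u(T)-\hat u|_V<\e.
\]
\end{MT}

\begin{remark}\label{R:sym}
Some condition on the shape is necessary. Suppose that $\Omega=-\Omega$ and $u_0=0$. For any angular velocity, even one with three components, the Galerkin method in the class of odd fields gives a Leray--Hopf solution with $u(t,-x)=-u(t,x)$. So the conclusion fails for every centrally symmetric container. The same obstruction is present in rectangles.
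\end{remark}

\subsection{Motivation and further references}
The final section of \cite{PR} asks for more realistic actuators, and points out the difficulty of proving saturation when the eigenfunctions are unknown. Much has since been done for localized forces. On tori, see Nersesyan and Rissel \cite{NR} and the solution of Agrachev's problem by Buffe, Duca, and Parada \cite{BDP}. In bounded domains, global controllability by localized controls with infinite-dimensional range is proven in \cite{CMS} under Navier conditions, and in \cite{HLZ,HLZZ} under no-slip conditions. Semiglobal stabilization by an optimal number of suitably built actuators is obtained in \cite{HHLZ}.

In those works one applies a chosen body force, or prescribes the velocity on a part of the wall. Here the container is closed and rigid, and only its motion is chosen. Coron's local result for a $\mathrm{1D}$ tank of shallow water \cite{Cor02} is of this kind. We know of no earlier controllability result of this kind for the velocity of a $\mathrm{3D}$ viscous fluid.

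The mechanism is as follows. A fast rotation transports the vorticity by a flow generated by $\CC$, and leaves a boundary layer whose energy diverges as the rotation gets faster. We show that a large class of interior flows can be approximated while the total momentum of the layer is made small. The layer then dissipates before the interior velocity has changed, and transport of vorticity suffices to approach any target.

Several tools are borrowed. The fast time scale is that of \cite{Cor96}. The layer profile is of the type constructed in \cite{IS}, and the idea of making it dissipate by acting on its moments is taken from \cite{CMS}. Brackets of harmonic gradients are used to generate transport in \cite{HLZ}. For dense groups of volume preserving diffeomorphisms of tori, see \cite{AK}. Section~\ref{S:dens} uses the Lie saturate \cite{Jur} and adapts the commutator characterizations of pseudodifferential operators \cite{Beals,Tay}. Section~\ref{S:gen} uses Henry's approach to generic domains \cite{Henry} and Calder\'on's harmonic exponentials \cite{Cal}.

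\medskip
In Section~\ref{S:app} we derive approximate controllability from pointwise saturation, using a density theorem which is proven in Section~\ref{S:dens}. In Section~\ref{S:gen} we show that pointwise saturation is generic. The Main Theorem is the union of Theorems~\ref{T:app} and~\ref{T:gen}.

\section{Approximate controllability}\label{S:app}

\begin{theorem}\label{T:app}
Let $\CC$ be pointwise saturating. Given $(u_0,\hat u)\in V\times V$, $\e>0$, and $T>0$, there is $\omega\in C_c^\infty((0,T),\R^2)$ such that $|u(T)-\hat u|_V<\e$ for every Leray--Hopf solution of \eqref{sysu}.
\end{theorem}

\subsection{The limit system}
We identify vector fields with $1$-forms through the Euclidean metric. All diffeomorphisms of $\overline\Omega$ below preserve volume and orientation. They act on vector fields by the usual push-forward $\phi_*$. They also act on $H$ and on $V$ by
\[
\phi\cdot v\coloneqq\Pi\bigl((\phi^{-1})^*v\bigr),
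\]
where $v$ is pulled back as a $1$-form. This is a group action, and $\curl(\phi\cdot v)=\phi_*\curl v$.

Let $\mathfrak v$ be the space of smooth divergence free fields on $\overline\Omega$ tangent to $\Gamma$. Let $\mathfrak m$ be the space of smooth tangent fields on $\Gamma$, viewed as functionals $\langle m,b\rangle=\int_\Gamma m\cdot b$. We put $L_ab\coloneqq[a,b]$, and define $\phi_*$ and $L_a$ on $\mathfrak m$ by duality:
\[
\langle\phi_*m,\phi_*b\rangle=\langle m,b\rangle,\qquad\langle L_am,b\rangle=-\langle m,[a,b]\rangle.
\]
Thus $L_am=\LL_am+(\diver_\Gamma a)m$, where $\LL_a$ is the Lie derivative of $1$-forms on $\Gamma$.

The \emph{flow} of a possibly time-dependent $Y=(a,f)\in\mathfrak v\times\mathfrak m$ is the solution of
\[
\p_\sigma\phi_\sigma=a\circ\phi_\sigma,\qquad\p_\sigma m_\sigma+L_am_\sigma=f,\qquad(\phi_0,m_0)=({\rm id},0).
\]
For constant $Y$ we denote it by $e^{\sigma Y}$. Put $Y_i\coloneqq(-a_i,s_i)$. The \emph{endpoint} of $\bar\omega\in C_c^\infty((0,1),\R^2)$ is the value at $\sigma=1$ of the flow of $\bar\omega_1Y_1+\bar\omega_2Y_2$. Controls can be concatenated and reversed, so the endpoints form a group for the product
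\[
(\phi,m)(\phi',m')=(\phi\circ\phi',\,m+\phi_*m').
\]
Let $G$ be the closure of this group in the $C^\infty$ topology. Let $\DD$ be the group generated by the flows of smooth divergence free fields with compact support in open balls contained in $\Omega$.

\begin{theorem}\label{T:dens}
If $\CC$ is pointwise saturating, then $\DD\times\{0\}\subset G$.
\end{theorem}

We also need three lemmas, proven in Sections~\ref{ss:fast}--\ref{ss:vort}. Controls are always extended by zero.

\begin{lemma}\label{L:fast}
There are $\eta_0>0$ and, for each $R>0$, a constant $C_R$ with the following property. Let $\bar\omega$ have endpoint $(\phi,m)$ with $|m|_{C^2}\le\eta_0$. Let $\mathcal B\subset V$ be a bounded set with $|\phi\cdot u_0|_V\le R$ for all $u_0\in\mathcal B$. Then, for $0<\tau\le1$,
\[
\limsup_{\delta\to0}\ \sup|u(t)-\phi\cdot u_0|_H\le C_R\bigl(\tau^{1/8}+\tau^{-1/4}|m|_{C^2}\bigr).
\]
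The supremum is over $t\in[\tau/2,\tau]$, $u_0\in\mathcal B$, and all Leray--Hopf solutions with control $\omega(t)=\delta^{-1}\bar\omega(t/\delta)$.
\end{lemma}

\begin{lemma}\label{L:orb}
If $v\in H$ is smooth in $\Omega$ and $\curl v\ne0$ almost everywhere, then $\DD\cdot v$ is dense in $H$.
\end{lemma}

\begin{lemma}\label{L:vort}
Assume {\rm(R1)} and let $u_0\in V$. There are arbitrarily small $t_1>0$ and controls in $C_c^\infty((0,t_1),\R^2)$ for which the solution is strong on $[0,t_1]$ and $u(t_1)$ satisfies the assumptions of Lemma~\ref{L:orb}.
\end{lemma}

\subsection{Proof of Theorem~\ref{T:app}}
We proceed in three steps.

\smallskip\noindent
$\bullet$ Step 1: \emph{From closeness in $H$ to closeness in $V$.}
Let $\widehat U$ be the uncontrolled strong solution starting at $\hat u$. Take $\tau'\in(0,1)$, as small as we wish, such that $|\widehat U-\hat u|_V<\e/2$ on $[0,3\tau']$. Suppose that $s$ is admissible for $u$, that $\omega=0$ after $s$, and that $|u(s)-\hat u|_H<\eta$. By \eqref{rel},
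\[
|u(s+\cdot)-\widehat U|_{L^2((0,\tau'),V)}\le C\eta.
\]
So the two solutions are close in $V$ at some admissible time in $(s,s+\tau')$. By stability of strong solutions we can fix $\eta\in(0,1)$ so that, in this situation,
\begin{equation}\label{smooth}
u\text{ is strong and }|u-\hat u|_V<\e\quad\text{on }[s+\tau',s+3\tau'].
\end{equation}

\smallskip\noindent
$\bullet$ Step 2: \emph{Steering a neighborhood of $u_0$ in a short time.}
We apply Lemma~\ref{L:vort} and call $v_1$ the state reached at time $t_1$. By Lemma~\ref{L:orb} there is $\Psi\in\DD$ with $|\Psi\cdot v_1-\hat u|_H<\eta/4$. Put $R\coloneqq|\Psi\cdot v_1|_V+1$, and choose $\tau\le\tau'$ with $C_R\tau^{1/8}<\eta/4$. By Theorem~\ref{T:dens} there is $\bar\omega$ whose endpoint satisfies
\[
|\phi\cdot v_1-\Psi\cdot v_1|_V<\eta/4,\qquad|m|_{C^2}\le\eta_0,\qquad C_R\tau^{-1/4}|m|_{C^2}<\eta/4.
\]
The first inequality persists, with $u(t_1)$ in place of $v_1$, for all initial states in a neighborhood $\UU$ of $u_0$ in $V$.

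After $t_1$ we use the control $\delta^{-1}\bar\omega((t-t_1)/\delta)$. The time $t_1$ is admissible, because the solutions are strong near it. For small $\delta$, Lemma~\ref{L:fast} gives $|u(s)-\hat u|_H<\eta$ for all $s\in[t_1+\tau/2,t_1+\tau]$. We pick an admissible $s$ there and apply \eqref{smooth}. Thus, with $T'\coloneqq t_1+3\tau'$, every Leray--Hopf solution starting in $\UU$ is strong near $T'$ and satisfies $|u(T')-\hat u|_V<\e$. The time $T'$ can be taken arbitrarily small.

\smallskip\noindent
$\bullet$ Step 3: \emph{Arriving at time $T$.}
Step 2 for the pair $(0,\hat u)$ gives a control of duration $T_2<T/2$ and a neighborhood $\UU$ of $0$. Choose $\e_1>0$ such that uncontrolled solutions with initial norm less than $\e_1$ in $V$ are strong and stay in $\UU$ for a time $T$. Step 2 for the pair $(u_0,0)$, with accuracy $\e_1$, gives a control of duration $T_1<T/2$. We use this control on $[0,T_1]$, no control on $[T_1,T-T_2]$, and the former control on $[T-T_2,T]$.\qed

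\subsubsection{Proof of Lemma~\ref{L:fast}}\label{ss:fast}
Constants $C$ depend only on $(\Omega,\nu,K)$. Constants $C_*$ may also depend on $\bar\omega$ and $\mathcal B$, but not on $\delta$. We take $\delta,t\le1$ and write $\langle z\rangle\coloneqq(1+z^2)^{1/2}$.

Near $\Gamma$ we use coordinates $(y,d)$, where $y\in\Gamma$ is the nearest point and $d$ is the distance to $\Gamma$. Put $b(\sigma)\coloneqq-a_{\bar\omega(\sigma)}$. Since $\diver b=0$,
\begin{equation}\label{beta}
b\cdot\nabla d=\beta d+O(d^2),\qquad\beta\coloneqq-\diver_\Gamma b.
\end{equation}

\smallskip\noindent
$\bullet$ Step 1: \emph{The boundary layer.}
Let $Q(\sigma,y,z)$, $z\ge0$, be the $1$-form on $\Gamma$ solving
\begin{equation}\label{prof}
\p_\sigma Q+\LL_bQ+\beta z\p_zQ=\nu\p_z^2Q,\qquad-\nu\p_zQ|_{z=0}=s_{\bar\omega},\qquad Q|_{\sigma=0}=0.
\end{equation}
Pull back by $\phi_\sigma|_\Gamma$, replace $z$ by $z\exp(-\int_0^\sigma\beta)$, and change time along each trajectory. This turns \eqref{prof} into the heat equation on a half-line, with $y$ as a parameter and with smooth Neumann data vanishing for small times. Hence $Q$ exists, is smooth, and decays rapidly in $z$ with all its derivatives. Integrating \eqref{prof} in $z$ gives $\int_0^\infty Q\,\ed z=m_\sigma$.

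For $\sigma\ge1$ the even extension of $Q$ solves the heat equation on $\R$. Subtract from it $m(\pi\nu\sigma)^{-1/2}e^{-z^2/(4\nu\sigma)}$. At $\sigma=1$ the difference is an even Schwartz function of $z$ with zero mean, hence the second derivative of a Schwartz function. It therefore decays faster than the Gaussian by a factor $\sigma^{-1}$.

Let $\chi$ be a fixed cut-off equal to $1$ near $d=0$, and define
\[
\ell(t)\coloneqq\delta^{-1/2}\chi(d)\,Q(t/\delta,y,d/\sqrt\delta),\qquad\rho\coloneqq\sqrt{\delta+t}.
\]
The $1$-form $\ell$ has no normal component. The preceding discussion gives, for $|\alpha|+j\le2$,
\begin{equation}\label{lbound}
|\p_y^\alpha\p_d^j\ell|\le\mu\rho^{-1-j}\langle d/\rho\rangle^{-3},\qquad\mu=\mu(t)\coloneqq C_0|m|_{C^2}+C_*\delta\rho^{-2},
\end{equation}
with $C_0=C_0(\Omega,\nu)$. We enlarge $C_*$ so that also $|\nabla a_\omega|\le\mu\rho^{-2}$. Write $\Pi\ell=\ell-\nabla q$, where $\Delta q=\diver\ell$ and $\p_\nnn q=0$. As $\diver\ell$ contains no normal derivative of $\ell$,
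\begin{equation}\label{qbound}
|\ell|_{L^2}+|\nabla q|_{H^1}\le C\mu\rho^{-1/2}.
\end{equation}

\smallskip\noindent
$\bullet$ Step 2: \emph{The residual.}
The field $w(t)\coloneqq\phi_{t/\delta}\cdot u_0$ solves $\dot w+\delta^{-1}\Pi(\curl w\times b)=0$, and equals $\phi\cdot u_0$ for $t\ge\delta$. Put $\tilde v\coloneqq w+\Pi\ell$ and $U\coloneqq\tilde v-a_\omega$. By \eqref{sysv}, the residual of $U$ is
\[
\RR=Aw+B(\tilde v,\tilde v)+\RR_0,\qquad
\RR_0\coloneqq\Pi(\p_t\ell+\delta^{-1}\curl\ell\times b)+A\Pi\ell-s_\omega.
\]
Let $M$ denote constants depending on $(\Omega,\nu,K)$, on upper bounds for $\mu(t)$ and $|w(t)|_V$, and, only when $t\le\delta$, on $\bar\omega$. We claim that
\begin{equation}\label{res}
|\langle\RR,r\rangle|\le M\bigl(\rho^{-3/2}|r|_H+\rho^{-1/2}|r|_V\bigr),\qquad r\in V.
\end{equation}

This is clear for $Aw$. For the quadratic term write $\tilde v=\tilde w+\ell$, where $\tilde w\coloneqq w-\nabla q$ is tangent to $\Gamma$ and $|\tilde w|_{H^1}\le M\rho^{-1/2}$. Up to a gradient, $(\tilde w\cdot\nabla)\tilde w$ equals $\curl w\times\tilde w$, whose $L^{3/2}$ norm is at most $M\rho^{-1/2}$. Each of
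\[
(\ell\cdot\nabla)\tilde w,\qquad(\tilde w\cdot\nabla)\ell,\qquad(\ell\cdot\nabla)\ell
\]
has $L^2$ norm at most $M\rho^{-3/2}$. For the second we use Hardy's inequality for $(\tilde w\cdot\nabla d)/d$, together with $|d\,\p_d\ell|\le\mu\rho^{-1}$. The third contains only tangential derivatives.

For $\RR_0$, an integration by parts gives
\[
\langle A\Pi\ell,r\rangle=\nu\int_\Omega\curl\curl\ell\cdot r-\nu\int_\Gamma\p_d\ell\cdot r+\int_\Gamma K\Pi\ell\cdot r.
\]
The middle term equals $\langle s_\omega,r\rangle$ by \eqref{prof}. The last term satisfies \eqref{res}, because $|\Pi\ell|_{L^2(\Gamma)}\le M\rho^{-1}$ and $|r|_{L^2(\Gamma)}\le C(\rho^{-1/2}|r|_H+\rho^{1/2}|r|_V)$.

Call a field \emph{negligible} if it is bounded by $M\rho^{-2}\langle d/\rho\rangle^{-1}$. Its $L^2$ norm is then at most $M\rho^{-3/2}$. The field $\curl\curl\ell+\p_d^2\ell$ contains at most one normal derivative of $\ell$, so it is negligible. So are the terms in which $\p_d^2$ falls partly or wholly on $\chi$.

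The transport term occurs only for $t\le\delta$, when $\delta^{-1}\le2\rho^{-2}$. Up to a gradient, $\curl\ell\times b$ is the Lie derivative of the $1$-form $\ell$ along $b$. By \eqref{beta} and \eqref{lbound}, its tangential part is
\[
\LL_b\ell+\beta d\,\p_d\ell+O(M\langle d/\rho\rangle^{-1}),
\]
where $\LL_b$ uses the boundary values of $b$. Its normal component is $h\coloneqq\sum_{i=1}^2\ell_i\p_db^i$. Adding the gradient of $\int_d^\infty h$ removes this component and creates a tangential term of size $O(M\langle d/\rho\rangle^{-2})$. Hence \eqref{prof} shows that
\[
\p_t\ell+\delta^{-1}\curl\ell\times b+\nu\curl\curl\ell
\]
is a gradient plus a negligible field. This proves \eqref{res}.

\smallskip\noindent
$\bullet$ Step 3: \emph{The remainder.}
Let $r\coloneqq u-U$, so that $r(0)=0$. By \eqref{lbound} and \eqref{qbound},
\[
|((r\cdot\nabla)U,r)_{L^2}|\le C\mu\rho^{-2}|r|_H^2+C\bigl(|w|_V+\mu\rho^{-1/2}\bigr)|r|_H^{1/2}|r|_V^{3/2}.
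\]
From \eqref{rel}, \eqref{res}, and Young's inequality we obtain
\[
|r(t)|_H^2\le E(t)\coloneqq\int_0^t\Bigl(C_1(\mu+\mu^4)\rho^{-2}|r|_H^2+M\rho^{-3/2}(1+|r|_H^2)\Bigr),
\]
with $C_1=C_1(\Omega,\nu,K)$. Fix $\eta_0$ so that $\mu\le2C_0\eta_0$ implies $C_1(\mu+\mu^4)\le1/8$. There is $\sigma_1\ge1$, independent of $\delta$, such that $\mu(t)\le2C_0\eta_0$ for $t\ge\sigma_1\delta$.

Gronwall's inequality on $[0,\sigma_1\delta]$ gives $E(\sigma_1\delta)\le C_*\delta^{1/4}$. For $t\ge\sigma_1\delta$ we have $M\le C_R$, and thus
\[
\dot E\le\Bigl(\frac1{8t}+C_Rt^{-3/4}\Bigr)E+C_Rt^{-3/4}.
\]
It follows that $E(t)\le C_R(C_*\delta^{1/8}+t^{1/4})$. Finally, for $t\ge\delta$ we have $u(t)-\phi\cdot u_0=r+\Pi\ell$ and $|\Pi\ell|_H\le C\mu t^{-1/4}$. The lemma follows.\qed

\subsubsection{Proof of Lemma~\ref{L:orb}}\label{ss:orb}
We build strong twists in the unit ball $\mathrm B$, and then place them in many small balls.

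\smallskip\noindent
$\bullet$ Step 1: \emph{Twists.}
Take cylindrical coordinates $(\varrho,\theta,z)$ about an axis $\R e$, with $|e|=1$. Let $f(\varrho,z)$ be smooth, with compact support in $\mathrm B$ off the axis, and let $\Theta_t$ be the map $\theta\mapsto\theta+tf$.

Near $\supp f$, a smooth $1$-form can be written as $\alpha=\ed h+I_\alpha\,\ed\theta+\alpha'$. Here $2\pi I_\alpha(\varrho,z)$ is the circulation of $\alpha$ along the circle with coordinates $(\varrho,z)$. The form $\alpha'$ has only $\ed\varrho$ and $\ed z$ components, of size $O(|\alpha|_{C^1})$. Since $\Theta_t$ preserves $\varrho$ and $z$,
\[
\Theta_t^*\alpha-\alpha=\ed(h\circ\Theta_t-h)+tI_\alpha\,\ed f+O(|\alpha|_{C^1}),
\]
uniformly in $t\in\R$. Now fix a flow $\psi$ of a divergence free field with compact support in $\mathrm B$. Modulo differentials of functions with compact support in $\mathrm B$, we obtain
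\begin{equation}\label{twist}
(\psi\circ\Theta_t)^*\alpha-\alpha=tF[\alpha]+O(|\alpha|_{C^1}),\qquad F[\alpha]\coloneqq I_{\psi^*\alpha}\nabla f.
\end{equation}

Let $\alpha_\zeta\coloneqq\frac12\zeta\times x$, with $|\zeta|=1$. Choose $\psi$ to be a rigid rotation near the origin such that $\curl(\psi^*\alpha_\zeta)(0)\cdot e\ne\zeta\cdot e$. As $\varrho\to0$, the function $2\varrho^{-2}I_{\psi^*\alpha_\zeta}$ tends to $\curl(\psi^*\alpha_\zeta)(ze)\cdot e$, which equals $\zeta\cdot e$ for $z$ near $1$. So $\p_zI_{\psi^*\alpha_\zeta}\not\equiv0$, and we can choose $f$ with $\int_{\mathrm B}F[\alpha_\zeta]\cdot e\ne0$.

With the axis, $\psi$, and $f$ kept fixed, this condition is open in $(\zeta,e)$. By compactness and homogeneity there are finitely many such choices, and $c>0$, with the following property. For all $\zeta,e\in\R^3$, one of the choices satisfies
\begin{equation}\label{angle}
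\Bigl|\int_{\mathrm B}F[\alpha_\zeta]\cdot e\Bigr|\ge c|\zeta||e|,\qquad|F[\alpha_\zeta]|_{L^2(\mathrm B)}\le c^{-1}|\zeta|.
\end{equation}

\smallskip\noindent
$\bullet$ Step 2: \emph{Reducing the error by a fixed factor.}
Let $\hat v\in H$, and let $g$ be a smooth field with compact support in $\{\curl v\ne0\}$. For small $r$, consider the disjoint balls $x_j+r\mathrm B$, where $x_j\in2r\mathbb Z^3$ and $g(x_j)\ne0$. Put $\zeta_j\coloneqq\curl v(x_j)$. The pull-back of $v$ by $x\mapsto x_j+rx$ is the sum of an exact form, of $r^2\alpha_{\zeta_j}$, and of a term which is $O(r^3)$ in $C^1(\mathrm B)$.

In the $j$th ball we use the twist given by \eqref{angle} for $(\zeta_j,g(x_j))$, with $t=t_j/r$. We let $t_j$ minimize $|g(x_j)-t_jF[\alpha_{\zeta_j}]|_{L^2(\mathrm B)}$. The $t_j$ are bounded, since $|\curl v|$ is bounded below on $\supp g$.

Let $\Psi\in\DD$ be the product of these maps. By \eqref{twist}, $\Psi^*v-v$ is a gradient plus a field $g_r$ which vanishes outside the balls and equals $t_jF[\alpha_{\zeta_j}]((x-x_j)/r)+O(r)$ in the $j$th ball. By \eqref{angle}, as $r\to0$,
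\[
|g-g_r|_{L^2}^2\le|g|_{L^2}^2-c^4\sum_jr^3|g(x_j)|^2+o(1)=(1-c^4/8)|g|_{L^2}^2+o(1).
\]
Since $\curl v\ne0$ almost everywhere, $g$ can be taken arbitrarily close to $\hat v-v$ in $L^2$. Applying $\Pi$, we find
\[
\operatorname{dist}(\hat v,\DD\cdot v)^2\le(1-c^4/8)|\hat v-v|_H^2.
\]
Every element of $\DD\cdot v$ satisfies the assumptions on $v$ and has the same orbit. Taking the infimum of the right-hand side over the orbit shows that the distance is zero.\qed

\subsubsection{Proof of Lemma~\ref{L:vort}}\label{ss:vort}
An uncontrolled strong solution is real analytic in $\Omega$ for almost every time \cite{Kah}. By continuity in $V$, it therefore suffices to reach a state with $\curl u\not\equiv0$ and then wait briefly. So we may assume that $u_0$ lies in the finite-dimensional space $H_0\coloneqq\{h\in V\mid\curl h=0\}$.

For some $i$ we have $\langle Aa_i,a_i\rangle>0$. Under Lions conditions this is clear. Under Navier conditions, $a_1$ and $a_2$ would otherwise both be rigid motions, contradicting (R1). The nonzero functional $s_i=Aa_i$ vanishes on compactly supported divergence free fields, which are dense in $H$. So it is not represented by an element of $H_0$. Hence there is a finite combination $w$ of eigenfunctions of $A$ with $w\perp H_0$ and $\langle s_i,w\rangle\ne0$.

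Take $\omega(t)=c(t/\tau)e_i$, with $c\in C_c^\infty(0,1)$ fixed. For small $\tau$ the solution is strong and bounded in $V$ on $[0,\tau]$, uniformly in $\tau$. By \eqref{sysv}, $\dot v$ is bounded in $V'$. Thus $v\to u_0$ in $H$ and $\curl v\rightharpoonup0$ in $L^2$, uniformly on $[0,\tau]$, as $\tau\to0$. Testing \eqref{sysv} with $w$, and using $B(v,v)=\Pi(\curl v\times v)$, we get
\[
(u(\tau),w)_H=\tau\Bigl(\langle s_i,w\rangle\int_0^1c-(u_0,Aw)_H+o(1)\Bigr).
\]
This is nonzero for a suitable $c$ and all small $\tau$. Hence $u(\tau)\notin H_0$.\qed

\section{From pointwise saturation to density}\label{S:dens}
Here we prove Theorem~\ref{T:dens}. Throughout, $\CC$ is pointwise saturating, and we take $x_0$ as the origin. Define
\[
\fg\coloneqq\{Y\in\mathfrak v\times\mathfrak m\mid e^{tY}\in G\text{ for all }t\in\R\}.
\]
A pair $(\phi,m)$ acts on $\overline\Omega$, and acts by affine maps on the fibers of the bundle of covector densities over $\Gamma$. In this way $e^{tY}$ is the flow of a smooth vector field on a finite-dimensional manifold. The product formula $e^{Y+Y'}=\lim(e^{Y/n}e^{Y'/n})^n$ therefore holds in $C^\infty$. Hence $\fg$ is a closed linear space containing $Y_1$ and $Y_2$.

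The space $\fg$ is invariant under conjugation by each $g=(\phi,m)\in G$, which is the map
\[
U_g(b,h)\coloneqq(\phi_*b,\ \phi_*h+L_{\phi_*b}m).
\]
Differentiating, we see that $\fg$ is a Lie algebra for the bracket
\[
[(a,f),(b,h)]=([a,b],\,L_ah-L_bf).
\]
The first components of its elements form a Lie algebra $\fg_1\supset\GG^\infty$. A divergence free field with compact support in a ball is the curl of a field with compact support in that ball. So it suffices to prove that
\begin{equation}\label{goal}
(\curl\psi,0)\in\fg\qquad\text{for all }\psi\in C_c^\infty(\Omega,\R^3).
\end{equation}

\subsection{The orthogonal projection onto the closure of $\fg$}
Fix an integer $k\ge0$, and consider the Hilbert space
\[
\XX\coloneqq\{b\in H^{k+2}(\Omega,\R^3)\mid b\cdot\nnn=0\}\times H^k(\Gamma,T\Gamma)
\]
with the usual scalar product. Each $U_g$ is bounded on $\XX$. Let $W$ be the closure of $\fg$ in $\XX$, and let $P$ be the orthogonal projection onto $W$.

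Let $\cA$ be the algebra of bounded operators $T$ on $\XX$ with the following property. For every product $g(t)=e^{t_1Z_1}\cdots e^{t_nZ_n}$ with $Z_j\in\fg$, the map $t\mapsto U_{g(t)}^{-1}TU_{g(t)}$ is smooth in the operator norm. This algebra is stable under
\[
\delta_YT\coloneqq\frac{\ed}{\ed t}\Big|_{t=0}U_{e^{tY}}^{-1}TU_{e^{tY}},\qquad Y\in\fg.
\]

\begin{lemma}\label{L:P}
We have $P\in\cA$, and $(1-P)\delta_YP=0$ for all $Y\in\fg$.
\end{lemma}
\begin{proof}
After a change of variables, the scalar product of $U_{g(t)}(b,h)$ and $U_{g(t)}(b',h')$ is a sum of integrals of products of derivatives, with coefficients smooth in $t$ and in space. The derivatives of $b,b'$ have order at most $k+2$ in $\Omega$ and at most $k+1$ on $\Gamma$. Those of $h,h'$ have order at most $k$. Hence $S(t)\coloneqq U_{g(t)}^*U_{g(t)}$ is smooth in norm.

Since $U_{g(t)}W=W$, the operator $U_{g(t)}^{-1}PU_{g(t)}$ is the projection onto $W$ which is orthogonal for $(S(t)\cdot,\cdot)_\XX$. It equals $(PS(t)|_W)^{-1}PS(t)$, which is smooth in $t$ and has range in $W$.
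\end{proof}

For $T\in\cA$ and $\psi\in C_c^\infty(\Omega,\R^3)$, write $T(\psi,0)=(T^1\psi,T^2\psi)$. Let $\mathfrak P$ be the algebra of germs at $0$ of $3\times3$ pseudodifferential operators with symbols in $S^0_{1,0}$, modulo operators whose kernel is smooth near $(0,0)$. We say that a linear map $S\colon C_c^\infty(\Omega,\R^3)\to\XX$ is \emph{regularizing} if there is a neighborhood $O$ of $0$ such that
\[
|S\psi|_\XX\le C_j|\psi|_{H^{-j}(\R^3)}\qquad\text{for all }j\text{ and all }\psi\in C_c^\infty(O,\R^3).
\]

\begin{lemma}\label{L:pdo}
Let $T\in\cA$.
\begin{enumerate}
\item[(i)] If $\chi\in C_c^\infty(\Omega)$ equals $1$ near $0$, then $\psi\mapsto((1-\chi)T^1\psi,T^2\psi)$ is regularizing.
\item[(ii)] $T^1$ defines an element $[T]\in\mathfrak P$, and $T\mapsto[T]$ is an algebra homomorphism.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f\in\mathfrak m$ put $N_f(b,h)\coloneqq(0,L_bf)$. We have $N_f\in\cA$, since $U_g^{-1}N_fU_g=N_{\phi_*^{-1}f}$. For $Y=(a,f)\in\fg$, the operator $\widetilde T\coloneqq\delta_YT+N_fT\in\cA$ satisfies, in the sense of distributions,
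\begin{equation}\label{comm}
\widetilde T^i=L_aT^i-T^iL_a,\qquad i=1,2.
\end{equation}

We write kernels as $\mathsf K(y,x)$, with $x$ the input variable. Let $\MM^1$ be the module over $C^\infty(\overline\Omega\times\Omega)$ generated by the entries of the kernels of all $T^1$, $T\in\cA$. Define $\MM^2$ on $\Gamma\times\Omega$ in the same way. Elements of $\MM^1$ and $\MM^2$ are kernels of continuous maps from $H^{k+2}_{\rm comp}(\Omega)$ into $H^{k+2}(\Omega)$ and $H^k(\Gamma)$, respectively. To see this, expand the smooth multipliers in Fourier series. By \eqref{comm}, both modules are stable under
\[
D_a\coloneqq a(y)\cdot\nabla_y+a(x)\cdot\nabla_x,\qquad a\in\fg_1,
\]
and hence under all combinations of the $D_a$ with smooth coefficients.

(i) Let $y_0\in\Omega\setminus\{0\}$. By (R2), six of the $D_a$ form a frame near $(y_0,0)$. If $y_0\in\Gamma$, take coordinates $(y_1,y_2,d)$ near $y_0$. Each $D_a$ is a smooth combination of
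\[
\p_{x_1},\ \p_{x_2},\ \p_{x_3},\ \p_{y_1},\ \p_{y_2},\ d\,\p_d.
\]
By \eqref{beta}, its coefficients at $(y_0,0)$ are $(a(0),a(y_0),-\diver_\Gamma a(y_0))$. So (R2) again gives an invertible matrix of coefficients.

In both cases the $\p_{x_l}$ are smooth combinations of the $D_a$ near $(y_0,0)$. We cover $\supp(1-\chi)$ by finitely many such neighborhoods. After a cut-off in $x$ near $0$, all $x$-derivatives of the kernels in (i) belong to $\MM^1$ or $\MM^2$. This proves (i).

(ii) In the coordinates $(y,z)$, with $z=y-x$,
\[
D_a=a(y)\cdot\nabla_y+(\nabla a(y)z)\cdot\nabla_z+O(|z|^2)\cdot\nabla_z.
\]
Consider the eleven fields $\p_{y_l}$ and $Mz\cdot\nabla_z$, where $M$ runs through a basis of the traceless matrices. Each $z_iz_j\p_{z_l}$ is a smooth combination of them; for instance,
\[
z_1^2\p_{z_1}=z_1(z_1\p_{z_1}-z_2\p_{z_2})+z_2(z_1\p_{z_2}).
\]
So $D_a$ is a smooth combination of the eleven fields, whose coefficients at $(0,0)$ are given by the $1$-jet of $a$. By (R1) these relations can be inverted. Thus the elements of $\MM^1$ supported near $(0,0)$ are stable under the eleven fields.

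For such an element put $\sigma(y,\xi)\coloneqq\int\mathsf K(y,y-z)e^{-iz\cdot\xi}\,\ed z$. Continuity on $H^{k+2}$ gives $|e^{iy\cdot\xi}\sigma|_{H_y^{k+2}}\le C\langle\xi\rangle^{k+2}$. By Peetre's inequality, $\sigma(\cdot,\xi)$ is bounded in $H^{-k-2}$ uniformly in $\xi$. The same bound holds after applying any number of the operators $\p_{y_l}$ and $M^\top\xi\cdot\nabla_\xi$, so these derivatives are bounded pointwise. The fields $M^\top\xi\cdot\nabla_\xi$ are invariant under dilations and span $\R^3$ at every $\xi\ne0$. Therefore $\sigma\in S^0_{1,0}$.

Finally let $T,T'\in\cA$, and let $\chi$ have small support. Near $0$, the pseudodifferential operator $(TT')^1-T^1\chi T'^1$ maps every $H^{-j}$ into $H^{k+2}$, by (i). So its symbol decays rapidly, and $[TT']=[T][T']$.
\end{proof}

\begin{lemma}\label{L:alt}
One of the maps $\psi\mapsto P(\psi,0)$ and $\psi\mapsto(1-P)(\curl\psi,0)$ is regularizing.
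\end{lemma}
\begin{proof}
Let $\sigma(y,\xi)$ be a symbol of $[P]$. Since $P^2=P$ and $\diver P^1\psi=0$, for $y$ near $0$ we have
\begin{equation}\label{idem}
\sigma^2-\sigma=O(|\xi|^{-1}),\qquad\xi^\top\sigma=O(1).
\end{equation}
So the eigenvalues of $\sigma$ approach $\{0,1\}$ as $|\xi|\to\infty$. By connectedness, $\tr\sigma$ converges to an integer $n$, uniformly for $y$ near $0$.

Fix a unit vector $\xi_0$, and let $\sigma_\infty$ be a limit point of $\sigma(0,t\xi_0)$ as $t\to\infty$. By \eqref{idem}, it is a projection of rank $n$ whose range lies in the complexification of $\xi_0^\perp$. Let $M$ be traceless with $M^\top\xi_0=0$. By (R1) there is $Y=(a,f)\in\fg$ with $a(0)=0$ and $\nabla a(0)=M$. By \eqref{comm}, the symbol of $[\delta_YP]$ is
\[
\bigl(a\cdot\nabla_y-(\nabla a)^\top\xi\cdot\nabla_\xi\bigr)\sigma+\sigma\nabla a-(\nabla a)\sigma+O(|\xi|^{-1}).
\]
The first term vanishes at $(0,t\xi_0)$. Lemma~\ref{L:P} then gives $(1-\sigma_\infty)M\sigma_\infty=0$. These matrices $M$ induce all traceless endomorphisms of $\xi_0^\perp$, which have no common invariant complex line. Hence $n\in\{0,2\}$.

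Observe that an idempotent $E\in\mathfrak P$ vanishes if the trace of its symbol tends to zero. Indeed, all eigenvalues of the symbol then tend to zero, so $1-E$ is elliptic, while $(1-E)E=0$.

If $n=0$, this gives $[P]=0$. If $n=2$, let $\Pi_0\in\mathfrak P$ be the germ of $1-\nabla\Delta^{-1}\diver$. We have $\Pi_0[P]=[P]$. So $(1-[P])\Pi_0$ is idempotent, and the trace of its symbol tends to $2-n=0$. It therefore vanishes, and $(1-P^1)\curl$ has a smooth kernel near $(0,0)$. In both cases Lemma~\ref{L:pdo}(i) ends the proof.
\end{proof}

\subsection{Equivariant maps cannot be smoothing}

\begin{lemma}\label{L:nosm}
Let $G$ act by bounded operators on a Banach space $E$. Let $J$ be a linear map from $E$ into the vector distributions on $\Omega$, with $J(gw)=\phi_*J(w)$ for all $g=(\phi,m)\in G$. If $J$ is continuous from $E$ into $C^\infty(O,\R^3)$ for some neighborhood $O$ of $0$, then $J=0$.
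\end{lemma}
\begin{proof}
By (R1), $\fg_1$ contains fields
\[
b_1=x_1\p_2+O(|x|^2),\qquad c=x_1^2\p_1-2x_1x_3\p_3+O(|x|^3).
\]
The recursion $b_{j+1}\coloneqq j^{-1}[c,b_j]$ gives fields $b_j=x_1^j\p_2+O(|x|^{j+1})$ in $\fg_1$.

Suppose that $J\ne0$. By (R2), $G$ is transitive on $\Omega$. So $J(E)\subset C^\infty(\Omega,\R^3)$, and some element of $J(E)$ is nonzero at $0$. The closure $Z$ of $J(E)$ in $C^\infty(\Omega,\R^3)$ is stable under brackets with $\fg_1$, and has the same finite jets at $0$ as $J(E)$. By (R1), the values at $0$ of the elements of $Z$ form a subspace invariant under all traceless matrices. Thus some $\zeta\in Z$ has $\zeta(0)=e_1$. Considering $[\zeta,b_{j+1}]$, we find for each $j$ an element $w_j\in E$ with
\[
J(w_j)=x_1^j\p_2+O(|x|^{j+1}).
\]

Take $Y=(a,f)\in\fg$ with $a(0)=0$ and $\nabla a(0)=\operatorname{diag}(-1,0,1)$, and put $g\coloneqq e^Y$. Then
\[
J(g^nw_j)=e^{jn}x_1^j\p_2+O(|x|^{j+1}).
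\]
By continuity, $e^{jn}\le C_j\|g\|^n$ for all $n$, where $\|g\|$ is the operator norm on $E$. This is false once $e^j>\|g\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:dens}}
Suppose first that $\psi\mapsto P(\psi,0)$ is regularizing, and put $\Lambda\coloneqq\sum_{|\alpha|\le k+2}(-1)^{|\alpha|}\p^{2\alpha}$. For $(b,h)\in W$ and $\psi$ supported near $0$,
\[
|\langle\Lambda b,\psi\rangle|=|((b,h),P(\psi,0))_\XX|\le C_j|(b,h)|_\XX|\psi|_{H^{-j}}.
\]
By elliptic regularity, Lemma~\ref{L:nosm} applies to $E=W$ and $J(b,h)=b$. This is absurd, since $Y_1\in W$ and $a_1\ne0$.

By Lemma~\ref{L:alt}, the map $\psi\mapsto(1-P)(\curl\psi,0)$ is therefore regularizing. Let $E\subset\XX'$ be the annihilator of $W$, with the action $g\lambda\coloneqq\lambda\circ U_g^{-1}$. Define
\[
\langle J(\lambda),\psi\rangle\coloneqq\lambda(\curl\psi,0)=\lambda\bigl((1-P)(\curl\psi,0)\bigr).
\]
This map is continuous into $C^\infty$ near $0$. It is equivariant, because $U_g^{-1}(\curl\psi,0)=(\curl\phi^*\psi,0)$, with $\psi$ pulled back as a $1$-form. Lemma~\ref{L:nosm} gives $J=0$, that is, $(\curl\psi,0)\in W$ for all $\psi\in C_c^\infty(\Omega,\R^3)$. Since $k$ is arbitrary and $\fg$ is closed in $C^\infty$, we obtain \eqref{goal}.\qed

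\section{The saturating set}\label{S:gen}

\begin{theorem}\label{T:gen}
The set $\CC=\{a_1,a_2\}$ is pointwise saturating for an open and dense set of containers.
\end{theorem}

The difficulty is that one scalar function, the displacement of the wall, has to perturb two harmonic potentials independently. We show first that it generically does so. The theorem is then proven in Section~\ref{ss:gen}.

\subsection{Perturbing the wall}
Fix a container $\Omega_0$ and a point $x_0\in\Omega_0$. We parametrize the nearby containers by $\theta$ in a small open neighborhood $\Theta$ of $0$ in $C^\infty(\p\Omega_0)$. This is a Baire space. Solutions of Neumann problems, pulled back to $\Omega_0$, depend smoothly on $\theta$. We use the following form of the transversality theorem.

\begin{lemma}\label{L:trans}
Let $\mathcal Y$ be a finite-dimensional manifold, and let $F$ be a smooth map from an open subset of $\Theta\times\mathcal Y$ into $\R^n$. Let $\Sigma\subset\R^n$ be a finite union of submanifolds of codimension larger than $\dim\mathcal Y$. The set of $\theta$ for which there is $y$ with $F(\theta,y)\in\Sigma$ and $\p_\theta F(\theta,y)$ onto is meager.
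\end{lemma}
\begin{proof}
We may assume that $\Sigma$ is a submanifold. Near such a pair $(\theta,y)$, the map $\p_\theta F$ is onto already on a fixed $n$-dimensional space of directions. Over each affine slice parallel to this space, $F^{-1}(\Sigma)$ is a manifold of dimension less than $n$, so its projection to the slice is a null set. Hence the part of $F^{-1}(\Sigma)$ in a small closed neighborhood, compact in $y$, projects onto a closed set with empty interior. Countably many such neighborhoods suffice.
\end{proof}

A variation of $\theta$ moves the current wall $\Gamma$ with an arbitrary smooth normal velocity $\vartheta$. Let $w$ be a field depending on the container, which is divergence free and tangent to the wall near $\supp\vartheta$. Differentiating $w\cdot\nnn=0$, and using $\dot\nnn=-\nabla_\Gamma\vartheta$, we see that its derivative $w'$ at fixed points of space satisfies $w'\cdot\nnn=\diver_\Gamma(\vartheta w)$. In particular,
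\begin{equation}\label{shape}
a_l'=\nabla p_l,\qquad\Delta p_l=0,\qquad\p_\nnn p_l=\diver_\Gamma(\vartheta a_l),\qquad l=1,2.
\end{equation}
The Neumann-to-Dirichlet map $\NN$ is a classical pseudodifferential operator on $\Gamma$ with principal symbol $|\xi|^{-1}$. So, whenever $w'$ is a harmonic gradient, the variation of the tangential part of $w$ is an operator of order one in $\vartheta$, with principal symbol
\begin{equation}\label{symb}
-|\xi|^{-1}(\xi\cdot w)\,\xi.
\end{equation}
Tangential reparametrizations of $\Gamma$ contribute only lower order terms to the two quantities, $\ed\gamma$ and $F$, whose variations we compute below.

Let $\alpha_l$ be the restriction to $\Gamma$ of the $1$-form $a_l$, and define $D$ by $\alpha_1\wedge\alpha_2=D\,\ed S$. We have $\ed\alpha_l=2\nnn_l\,\ed S$. Where $D\ne0$, put
\[
\gamma\coloneqq2D^{-1}(\nnn_2\alpha_1-\nnn_1\alpha_2),\qquad\text{so that}\qquad\ed\alpha_l=\gamma\wedge\alpha_l,\quad l=1,2.
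\]

\begin{lemma}\label{L:patch}
For $\theta$ in an open dense set $\Theta_1\subset\Theta$, there is a nonempty open subset of $\Gamma$ on which $D\ne0$ and $\ed\gamma\ne0$.
\end{lemma}
\begin{proof}
Openness is clear. Modulo gradients, $e_1\times x=-2x_3e_2$ and $e_2\times x=2x_3e_1$. Hence, for every container,
\[
\int_\Gamma x_3D\,\ed S=\int_\Omega\diver(x_3\,a_1\times a_2)=\int_\Omega\bigl(|a_1|^2+|a_2|^2+e_3\cdot(a_1\times a_2)\bigr)>0.
\]
So $D\not\equiv0$. After an arbitrarily small perturbation there is a point where $D\ne0$ and $\nnn\ne\pm e_3$, and there $\gamma\ne0$.

By \eqref{symb}, the variation of $D$ has principal symbol $-|\xi|D$, and that of $\alpha_l$ has a principal symbol parallel to $\xi$. The principal symbol of the variation of $\nnn$ is purely imaginary. Thus the real part of the principal symbol of the variation of $\gamma$ is $|\xi|\gamma$ plus a multiple of $\xi$. Consequently the variation of $\ed\gamma$ has a principal symbol of order two with imaginary part $|\xi|\,\xi\wedge\gamma\not\equiv0$. So $\ed\gamma$ cannot vanish identically for all nearby containers.
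\end{proof}

\subsection{Independence of the two potentials}
Let $y\in\overline\Omega\setminus\{x_0\}$ and $N\ge1$. To a function $p$, harmonic in $\Omega$ and smooth in $\overline\Omega$, we associate a pair $j^N_yp$ of $N$-jets, each taken modulo constants. The first is the jet of $p$ at $x_0$. The second is the jet at $y$ of $p$ if $y\in\Omega$, and of $p|_\Gamma$ if $y\in\Gamma$. The target space $\mathcal J^N_y$ consists of harmonic polynomials at interior points, and of arbitrary jets of functions on $\Gamma$ at boundary points.

\begin{lemma}\label{L:jets}
For $\theta$ in a residual set $\Theta_2\subset\Theta$, and for all $y\in\overline\Omega\setminus\{x_0\}$ and $N\ge1$, the map
\[
C_c^\infty(\Gamma\setminus\{y\})\ni\vartheta\longmapsto(j_y^Np_1,j_y^Np_2)\in\mathcal J_y^N\times\mathcal J_y^N
\]
defined by \eqref{shape} is onto.
\end{lemma}
\begin{proof}
Let $\lambda=(\lambda_1,\lambda_2)\ne0$ be a functional on the target. We represent $\lambda_l$ by a distribution supported in $\{x_0,y\}$ which annihilates constants. Let $g_l$ solve the Neumann problem with this source. Away from $x_0$ and $y$, the function $g_l$ is smooth and harmonic, and $\p_\nnn g_l=0$. By Green's formula,
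\[
\sum_l\lambda_l(j_y^Np_l)=\sum_l\int_\Gamma g_l\diver_\Gamma(\vartheta a_l)=-\int_\Gamma\vartheta F,\qquad F\coloneqq a_1\cdot\nabla g_1+a_2\cdot\nabla g_2.
\]
We must show that, generically, $F\not\equiv0$ on $\Gamma\setminus\{y\}$ for all $(y,\lambda)$.

\smallskip\noindent
$\bullet$ Step 1: \emph{If $g_l$ is constant on a nonempty open subset of $\Gamma$, then $\lambda_l=0$.}
By uniqueness for the Cauchy problem, $g_l$ is constant off $\{x_0,y\}$. We may take the constant to be zero. Near an interior point, $\lambda_l=-\Delta g_l$ is then the Laplacian of a distribution supported at that point, so it annihilates harmonic polynomials.

Suppose that $y\in\Gamma$, and let $\lambda^y$ be the part of $\lambda_l$ supported at $y$. Near $y$, the distribution $\NN\lambda^y$ is the sum of a smooth function and a distribution supported at $y$. So its localized Fourier transform is a polynomial plus a rapidly decaying function. If $\lambda^y\ne0$ has order $n$, the leading term of this transform is $q(\xi)/|\xi|$, where $q\ne0$ is a homogeneous polynomial of degree $n$. This term has degree $n-1$ and parity $(-1)^n$, so it is not a polynomial. Hence $\lambda^y=0$.

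\smallskip\noindent
$\bullet$ Step 2: \emph{For $\theta\in\Theta_1$, the variation of $F$ has infinite rank.}
Take a connected open set $O\subset\Gamma\setminus\{y\}$ as in Lemma~\ref{L:patch}, and let $\vartheta$ be supported in $O$. Formula \eqref{symb} applies both to $a_l$ and to $\nabla g_l$. So the variation of $F|_O$ has principal symbol
\[
-2|\xi|^{-1}\bigl((\xi\cdot a_1)(\xi\cdot\nabla g_1)+(\xi\cdot a_2)(\xi\cdot\nabla g_2)\bigr).
\]
If the rank is finite, this symbol vanishes. Since $a_1$ and $a_2$ are independent on $O$, there is then a smooth function $h$ with $\ed g_1=h\alpha_2$ and $\ed g_2=-h\alpha_1$ on $O$. Exterior differentiation gives $(\ed h+h\gamma)\wedge\alpha_l=0$ for $l=1,2$. Thus $\ed h+h\gamma=0$, and so $h\,\ed\gamma=0$. Hence $h=0$, and Step 1 gives $\lambda=0$, a contradiction.

\smallskip\noindent
$\bullet$ Step 3: \emph{Conclusion.}
Fix $N$, and treat interior and boundary points $y$ separately. The pairs $(y,\lambda)$ range over a finite-dimensional manifold $\mathcal Y$. Fix $n>\dim\mathcal Y$ and a countable dense subset of $\p\Omega_0$, which we carry to each $\Gamma$. By Step 2, for every $(\theta,y,\lambda)$ with $\theta\in\Theta_1$ there are $n$ points of this set at which the values of $F$ have a surjective derivative in $\theta$. We apply Lemma~\ref{L:trans} with $\Sigma=\{0\}$ to each of the countably many choices of $N$ and of the points.
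\end{proof}

\subsection{Proof of Theorem~\ref{T:gen}}\label{ss:gen}
We show that (R1) and (R2) hold at $x_0$ for a residual set of $\theta$, and then that together they form an open condition.

\smallskip\noindent
$\bullet$ Step 1: \emph{Condition {\rm(R1)} is generic.}
The jets at $x_0$ of $(a_1,a_2)$ lie in the affine space of jets of pairs
\[
(e_1\times x+\nabla h_1,\ e_2\times x+\nabla h_2),\qquad\Delta h_1=\Delta h_2=0.
\]
The space of divergence free $2$-jets has dimension $26$. The determinant of the $2$-jets of any $26$ iterated brackets is a polynomial in finitely many Taylor coefficients of $(h_1,h_2)$. The zero set of a nonzero polynomial is a finite union of submanifolds of positive codimension. By Lemmas~\ref{L:trans} and~\ref{L:jets}, it therefore suffices to show that one of these determinants is not identically zero.

Replacing $h_l$ by $th_l$ and taking the leading power of $t$, we may drop the terms $e_l\times x$. We may also use complex $h_l$. Take
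\[
h_1=c\cdot x,\qquad h_2=\sum_je^{\zeta_j\cdot x},
\]
with finitely many distinct $\zeta_j\in\mathbb C^3$ satisfying $\zeta_j\cdot\zeta_j=0$, and with $c$ such that the numbers $c\cdot\zeta_j$ are distinct. Repeated brackets with $\nabla h_1=c$ and a Vandermonde determinant show that the generated Lie algebra contains each $\zeta_je^{\zeta_j\cdot x}$.

For real vectors $w\perp\xi$ with $|w|=|\xi|\ne0$, put $\zeta_\pm\coloneqq\frac12(i\xi\pm w)$. Then $\zeta_\pm\cdot\zeta_\pm=0$ and
\[
[\zeta_+e^{\zeta_+\cdot x},\zeta_-e^{\zeta_-\cdot x}]=\tfrac12|\xi|^2\,w\,e^{i\xi\cdot x}.
\]
By Fourier inversion, finitely many of these plane waves span the divergence free $2$-jets at $x_0$. We take the corresponding $\zeta_\pm$ as the $\zeta_j$, and obtain a nonzero determinant.

\smallskip\noindent
$\bullet$ Step 2: \emph{Condition {\rm(R2)} is generic.}
By Lemmas~\ref{L:trans} and~\ref{L:jets}, generically $a_1(x_0)\ne0$, $a_2(x_0)\ne0$, and $a_1,a_2$ have no common zero in $\overline\Omega$. Indeed, a common zero imposes six conditions in $\Omega$ and four on $\Gamma$.

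Consider the pairs $(\theta,y)$ with $a_1(x_0)\ne0$ and $a_1(y)\ne0$; the case of $a_2$ is symmetric. Put $c_0\coloneqq a_2$ and $c_{j+1}\coloneqq[a_1,c_j]$. In local frames, form the $6\times9$ matrix with columns
\[
(c_j(x_0),\ev_yc_j),\qquad0\le j\le8.
\]
We claim that its derivative in $\theta$ is onto when $\theta\in\Theta_2$. By Lemma~\ref{L:jets}, with $N$ large, we may take $j_y^Np_1=0$ and prescribe $j_y^Np$ freely, where $p\coloneqq p_2$.

At an interior point, choose orthonormal coordinates with first axis along $a_1$. The variation of $c_j$ is a nonzero multiple of $\p_1^j\nabla p$, plus derivatives of $p$ of order at most $j$. Consider the real and imaginary parts of $(x_1+ix_2)^{j+1}$ and $(x_1+ix_3)^{j+1}$. Their linear combinations give any value of $\p_1^j\nabla p$, without changing the lower derivatives.

At $y\in\Gamma$, the wall is unchanged near $y$, and the variation of $a_2|_\Gamma$ there is $\nabla_\Gamma p$. Take normal coordinates on $\Gamma$ with first axis along $a_1(y)$. Modulo derivatives of $p$ of order less than $n$, the variations of $c_{n-1}(y)$ and, for $n\ge2$, of $\diver_\Gamma c_{n-2}(y)$ are nonzero multiples of
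\[
(\p_1^np,\ \p_1^{n-1}\p_2p)\qquad\text{and}\qquad\p_1^np+\p_1^{n-2}\p_2^2p.
\]
These three quantities are independent.

In both cases the system is triangular, and the claim follows. The $6\times9$ matrices of rank less than $6$ form a finite union of submanifolds of codimension at least $4$, while $y$ has at most three coordinates. So Lemma~\ref{L:trans} gives (R2) for a residual set of $\theta$.

\smallskip\noindent
$\bullet$ Step 3: \emph{Openness.}
Suppose that (R1) and (R2) hold at some point $x_0$. Iterated brackets depend continuously on the container in $C^\infty$, so (R1) persists under small perturbations.

For $y=x_0+re$, with $|e|=1$ and $r$ small, the map in (R2) has the same rank as
\[
b\longmapsto\bigl(b(x_0),\,r^{-1}(b(y)-b(x_0))\bigr).
\]
On a fixed $\GG^j$ this map is close to $b\mapsto(b(x_0),\nabla b(x_0)e)$, which is onto for large $j$ by (R1). So (R2) persists in a fixed punctured neighborhood of $x_0$.

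Near $\Gamma$ we replace $\ev_yb$ by the tangential components of $b$ together with $(b\cdot\nabla d)/d$. This does not change the rank and, by \eqref{beta}, is continuous up to $\Gamma$. By compactness, finitely many brackets give (R2) at all the remaining points $y$, and they still do so for nearby containers.\qed

\section{Final Remarks}
Two scalar controls, both describing the rigid motion of a closed container, give approximate controllability for an open and dense set of shapes. This set depends neither on $\nu$ nor on the friction coefficient, although the control does. We do not claim that the solutions are strong on all of $[0,T]$, and we do not prescribe the final orientation of the container.

Theorem~\ref{T:dens} also has a meaning for an ideal fluid initially at rest. In that case $u=-a_\omega$ solves \eqref{sys} with $\nu=0$. So, if $\CC$ is pointwise saturating, every rearrangement of the particles belonging to $\DD$ can be approximated in $C^\infty(\overline\Omega)$ by turning the container.

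The proof of Theorem~\ref{T:gen} does not exhibit a particular container. It would be interesting to know whether the central symmetry of Remark~\ref{R:sym} is the only obstruction to controllability.

Our argument does not cover no-slip walls. There a fast rotation creates a layer of amplitude $\delta^{-1}$ instead of $\delta^{-1/2}$, and the linear equation \eqref{prof} is replaced by a Prandtl system. Whether a generic no-slip container can be controlled by its rotation remains open.

\end{document}
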